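Claude

*Autonomous unpublished manuscript*

Article

# Necessary and Sufficient Dissipation for Reservoir Computing

**Abstract**

We determine how fast a reservoir must contract phase-space volume to approximate a given set of targets. Reservoirs are ordinary differential equations of any dimension with bounded trajectories, chaotic or not. Targets are uniformly continuous in a weak fading memory metric. We require uniform approximation after a transient, from an open set of initial states, for every accuracy and every limit on the input speed; the reservoir may depend on both. We prove that the infimum of the contraction rates that permit such approximation equals a Shannon capacity of the targets. If the capacity is positive and finite, polynomial reservoirs with constant divergence attain it. For a smooth, observable, and accessible system with continuous echo states, the capacity is the contraction rate of the system itself. Hence, reservoirs with a smaller bound on this rate cannot imitate the system, however large they are. We also compute the capacity of every scalar convolution whose kernel $k$ is integrable and satisfies $\int(1+t)k(t)^2dt<\infty$.

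**Keywords:** reservoir computing; universality; dissipation; Shannon capacity; nonlinear dynamical system

**MSC:** 93B15; 37N35; 94A17

## 1. Introduction

A reservoir computing (RC) model feeds its input to a dynamical system, the "reservoir," and applies a trained static function, the "readout," to the state [1,2]. Since the reservoir is not trained, it can be a physical device [3]. It is therefore important to know which dynamical property of a device limits the targets that it can approximate.

Sugiura et al. [4] proved that a bounded reservoir is universal exactly when it has a uniformly continuous inverse. They deduced that such a reservoir is discontinuous on a dense set, so smooth devices can only approach universality. They suggested that approaching it requires chaos, and they proposed to look for guarantees for reservoirs that fall short of it. Roig et al. [5] later found numerically that a finite-resolution form of the condition in [4] is best met near marginal stability.

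Families of reservoirs of growing size can be universal without chaos. This is known for linear systems [6], echo state networks [7], and continuous-time networks with any prescribed contraction rate [8]. These results do not bound the total contraction over all directions. Known limitations concern the number of variables seen by a linear readout [9] or a particular architecture under a stability requirement [10].

In this paper, we bound only one quantity, the *dissipation* of the reservoir. It is the worst-case long-run rate of volume contraction. We prove that

$$\text{least dissipation needed to approximate }\mathcal F^*\;=\;\text{Shannon capacity of }\mathcal F^*$$

for every set $\mathcal F^*$ of targets in the setting below. The capacity depends only on the input–output behavior of the targets. The lower bound holds in every dimension and for arbitrary readouts, and it requires no stability. The matching reservoirs are polynomial, although the targets need not be differentiable or finite-dimensional.

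We then compute the capacity in two cases. For a smooth, observable, and accessible system with continuous echo states, it equals the dissipation of that system. For a scalar convolution with a sufficiently decaying kernel, it is given by a formula that extends the sum of the decay rates of the poles. In particular, approaching universality for all targets requires unbounded dissipation, and chaos cannot replace it.

The link between dissipation and information goes back to Landauer [11]. Still et al. [12] related dissipated work to nonpredictive information for a given input process, and the work costs of transducers are studied in [13,14]. The closest analogue of our formula is the thermodynamic capacity of Faist et al. [15], which concerns independent uses of a finite-dimensional channel. Our information rate is also related to the projection entropy of Feng and Hu [16]. To our knowledge, none of these studies characterizes uniform approximation by differential equations of unrestricted dimension.

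Our setting has three restrictions. First, targets are continuous in a metric that averages rapid input oscillations. Second, approximation must hold after a transient from an open set of initial states. Third, every limit on the input speed must be served, by a reservoir that may depend on this limit and on the accuracy. Dissipation always means volume contraction, and we make no claim about heat.

Section 2 gives the definitions. Section 3 proves the main equivalence, and Section 4 computes capacities. Table 1 lists the main symbols.

**Table 1.** Main symbols.

| Symbol | Definition |
|---|---|
| $A\subset\mathbb R^n$ | Set of input values |
| $U$, $\overline U$ | Set of input histories and its compactification |
| $V$, $V_K$ | Sets of all input segments and of $K$-Lipschitz ones |
| $\Phi_v$, $J_v$ | State transition under $v$ and its Jacobian determinant |
| $\Delta(\mathcal R)$ | Dissipation of reservoir $\mathcal R$, defined in (4) |
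| $Y$, $\psi_v$ | Canonical state space of the targets and its transition maps |
| $\operatorname{Cap}(\mathcal F^*)$ | Capacity of the targets, defined in (6) |

## 2. Preliminary

Let $A\subset\mathbb R^n$ be compact and convex, with more than one point. A *history* is a measurable function $u:(-\infty,0]\to A$. A *segment* is a measurable function $v:[0,t]\to A$, and $|v|=t\ge0$ is its length. We write $U$ and $V$ for the sets of histories and segments, and $V_K$ for the set of $K$-Lipschitz segments. Concatenation is written as a product. Thus, $uv$ is the history in which $v$ follows $u$ and ends at time $0$.

For $u\in U$, let $\mu_u$ be the law of $(r,u(\log r))$, where $r$ is uniform on $(0,1]$. We give $[0,1]\times A$ the metric $|r-r'|+\|a-a'\|$. We define $d(u,u')$ as the Wasserstein distance between $\mu_u$ and $\mu_{u'}$, i.e., the least mean distance over all couplings. The completion $\overline U$ is compact because the probability measures on a compact metric space form a compact space.

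With $c_A=2+\operatorname{diam}A$, and for $|v'|=|v|$, we have

$$d(uv,u'v)\le e^{-|v|}d(u,u'),\qquad d(uv,uv')\le\int_0^{|v|}\|v-v'\|\,dt,\qquad d(uv,u)\le c_A|v|.\tag{1}$$

To see this, note that $\mu_{uv}$ is a sum of two parts. One is $e^{-|v|}$ times the image of $\mu_u$ under $(r,a)\mapsto(e^{-|v|}r,a)$. The other has mass at most $|v|$ and depends only on $v$. The first and third inequalities follow, and the second follows by coupling points with equal $r$. By continuity, concatenation and (1) extend to $\overline U$.

A *target* is a continuous function $f:\overline U\to\mathbb R$. A convolution with an integrable kernel is a target, because combinations of $e^{-t},e^{-2t},\dots$ are dense in $L^1$ and give Lipschitz functions on $U$. Hence, finite Volterra series with integrable kernels are also targets. On the compact set of $K$-Lipschitz histories, $d$ induces the fading memory topology of [4,6]. By the Tietze theorem, every continuous functional on that set is the restriction of a target.

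We consider the state equation

$$\dot x(t)=\phi(x(t),v(t)),\qquad \phi\in C^1(\mathbb R^m\times\mathbb R^n,\mathbb R^m).\tag{2}$$

Let $\Phi_v(x)$ be the state reached from $x$ under $v$. The map $\Phi_v$ is a diffeomorphism onto its image. By Liouville's formula, its Jacobian determinant is

$$J_v(x)=\exp\int_0^{|v|}\operatorname{div}_x\phi(x(t),v(t))\,dt.\tag{3}$$

**Definition 1.** *A reservoir is a triple $\mathcal R=(\phi,X_0,K)$, where $X_0\subset\mathbb R^m$ is nonempty and open, and all solutions of (2) from $X_0$ under inputs in $V_K$ remain in one bounded set. Its dissipation and its error for a target $f$ are*

$$\Delta(\mathcal R)=\limsup_{t\to\infty}\ \sup_{x,v}\ \Bigl(-\frac1t\log J_v(x)\Bigr),\tag{4}$$

$$\operatorname{err}(\mathcal R,f)=\inf_{p}\ \limsup_{t\to\infty}\ \sup_{u,x,v}\ |f(uv)-p(\Phi_v(x))|.\tag{5}$$

*Here, $u\in U$, $x\in X_0$, $v\in V_K$, $|v|=t$, and $p$ is a polynomial. A sequence of reservoirs $\mathcal R_j$ is universal in a set $\mathcal F^*$ of targets if their speed limits $K_j$ tend to infinity and $\operatorname{err}(\mathcal R_j,f)\to0$ for every $f\in\mathcal F^*$.*

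The dimensions of the $\mathcal R_j$ are unrestricted. The openness of $X_0$ is essential. With a single initial state, an unused coordinate $\dot\zeta=c\zeta$, $\zeta(0)=0$, would change the divergence at will.

Next, we describe the targets without reference to any reservoir. Fix a nonempty set $\mathcal F^*$ of targets. We identify $u,u'\in\overline U$ if $f(uv)=f(u'v)$ for all $f\in\mathcal F^*$ and $v\in V$. Let $\pi:\overline U\to Y$ be the quotient map. This is the classical Nerode construction; see [17,18] for canonical realizations in RC. The space $Y$ is a Hausdorff continuous image of $\overline U$, so it is compact and has a compatible metric $d_Y$.

Each $f\in\mathcal F^*$ is a continuous function on $Y$. Each segment acts continuously on $Y$ by $\psi_v(\pi(u))=\pi(uv)$, and we also write $yv$ for $\psi_v(y)$. From (1) and the uniform continuity of $\pi$, we obtain the following.

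**Proposition 1.** *The diameter of $\psi_v(Y)$ tends to zero as $|v|\to\infty$, uniformly in $v$. Moreover, $\psi_{v_j}\to\psi_v$ uniformly if $v_j\to v$ in $L^1$ with equal lengths, or if the $v_j$ are initial parts of $v$ with $|v_j|\to|v|$.*

A *source* is a stationary sequence $(v_k)_{k\in\mathbb Z}$ of random segments that have a common length $h>0$ and take finitely many values. It produces the states $y_k=\pi(\cdots v_{k-1}v_k)$. Let $H$ denote Shannon entropy with natural logarithms, and let $\overline H=\lim_L H(v_1,\dots,v_L)/L$.

**Definition 2.** *The capacity of $\mathcal F^*$ is*

$$\operatorname{Cap}(\mathcal F^*)=\sup_{\text{sources}}\frac{\overline H-H(v_0\mid y_0)}{h}\in[0,\infty].\tag{6}$$

The quotient is the entropy of the input minus its equivocation, per unit time. The equivocation is the uncertainty about the last segment that remains when all future responses of the targets are known. For an independent source, the numerator is the mutual information $I(v_0;y_0)$. For one target, we write $\operatorname{Cap}(f)$.

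## 3. Necessary and Sufficient Dissipation for Universality

Our main result is the following.

**Theorem 1.** *Let $\mathcal F^*$ be a nonempty set of targets and $0<D<\infty$. The following conditions are equivalent:*

- *(i) Some sequence of reservoirs is universal in $\mathcal F^*$ and satisfies $\limsup_j\Delta(\mathcal R_j)\le D$.*
- *(ii) There is a Borel probability measure $\nu$ on $Y$ such that*

$$\int g\circ\psi_v\,d\nu\le e^{D|v|}\int g\,d\nu\qquad(v\in V,\ g\in C(Y),\ g\ge0).\tag{7}$$

- *(iii) $\operatorname{Cap}(\mathcal F^*)\le D$.*

*If they hold, the vector fields in (i) can be chosen to be polynomial with divergence identically $-D$. The equivalence also holds if arbitrary functions are allowed as readouts in (5).*

Inequality (7) extends to nonnegative Borel functions. It says that no input compresses $\nu$ faster than at rate $D$.

Theorem 1 gives a dimension-independent barrier. If $\operatorname{Cap}(f)>D$, there are $K$ and $\varepsilon>0$ such that every reservoir with speed limit at least $K$ and dissipation at most $D$ has error at least $\varepsilon$ for $f$.

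The hardest implication is (ii) ⇒ (i), because $Y$ has no differentiable structure. Our reservoir stores a finite tree of predicted responses. When an input arrives, it keeps one subtree. Erasing the others directly would be too expensive, so it first uses $\nu$ to turn them into Gaussian "noise" that is reused in the next cycle. This is a deterministic version of bits-back coding [19]. The following lemma constructs one cycle. In it, we identify $a\in A$ with the constant segment of length $h$.

**Lemma 1.** *Suppose that (ii) holds. Let $f_1,\dots,f_l\in\mathcal F^*$ and $h,\eta,\varepsilon>0$. Then there exist $m\ge l$, $\delta\in(0,\varepsilon]$, and*

- *nonempty open sets $X_y\subset\mathbb R^m$ $(y\in Y)$ with bounded union;*
- *continuous functions $\varrho:\mathbb R^m\to(0,\infty)$ and $\kappa:[0,1]\to[1,2]$, with $\kappa(0)=\kappa(1)=1$;*
- *a vector field $G(x,s,a)$ on $\mathbb R^m\times[0,1]\times A$ that is continuous together with $\partial_xG$ and vanishes at $s=0,1$.*

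*The flow $F_a^s$ of $dx/ds=G(x,s,a)$ exists on $\mathbb R^m$ for $s\in[0,1]$. For all $a\in A$, $y\in Y$, and $x\in X_y$, it satisfies the following:*

- *(a) $\det\partial_xF_a^1(x)\ge e^{-Dh-\eta}\varrho(x)/\varrho(F_a^1(x))$.*
- *(b) If $\|x'-F_a^1(x)\|_\infty<\delta$, then $x'\in X_{ya}$.*
- *(c) For $i\le l$ and all $s$, the number $F_a^s(x)_i/\kappa(s)$ is within $6\varepsilon$ of the interval between $f_i(y)$ and $f_i(ya)$.*

**Proof of Lemma 1.** First, we choose coordinates. By Proposition 1, there is an integer $L\ge1$ such that each $f_i$ varies by at most $\varepsilon$ on $\psi_v(Y)$ whenever $|v|\ge Lh$. Put $\delta=\varepsilon/(L+1)$.

By (1), we have $d(uav,ubv)\le h\|a-b\|$ for $a,b\in A$. Hence, a sufficiently fine finite set $B\subset A$ and a continuous partition of unity $(\chi_b)_{b\in B}$, with $\chi_b$ supported near $b$, satisfy

$$\Bigl|f_i(yav)-\sum_{b\in B}\chi_b(a)f_i(ybv)\Bigr|\le\delta\qquad(y\in Y,\ a\in A,\ v\in V,\ i\le l).$$

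Consider the pairs $(i,w)$, where $i\le l$ and $w$ is a word of $\ell(w)\le L$ letters from $B$. Let $N$ be their number, and list the pairs $(i,\emptyset)$ first. Define $c:Y\to\mathbb R^N$ and the matrix $M_a$ by

$$c(y)_{i,w}=f_i(yw),\qquad (M_az)_{i,w}=\begin{cases}\sum_b\chi_b(a)z_{i,bw}&(\ell(w)<L),\\0&(\ell(w)=L).\end{cases}$$

For all $y,y'\in Y$, the residual $e_a(y)=c(ya)-M_ac(y)$ satisfies

$$|e_a(y)_{i,w}|\le\delta\quad(\ell(w)<L),\qquad |e_a(y)_{i,w}-e_a(y')_{i,w}|\le\varepsilon\quad(\ell(w)=L).\tag{8}$$

The nonzero rows of $M_a$ are orthogonal and have the common norm $r=(\sum_b\chi_b(a)^2)^{1/2}\in(0,1]$. The columns indexed by $(i,\emptyset)$ are zero.

Let $m=2N$ and $x=(z,\xi)\in\mathbb R^N\times\mathbb R^N$. Define $X_y$ by

$$\|\xi\|_\infty<2\delta,\qquad |z_{i,w}-c(y)_{i,w}|<\varepsilon+5\delta(L+1-\ell(w))\quad\text{for all }(i,w).\tag{9}$$

Choose $\sigma>0$ so that $\Gamma(t)=\int_0^{t/\sigma}e^{-q^2/2}dq$ satisfies $\Gamma(\delta)=e^{-\eta/N}\Gamma(\infty)$. Let $\gamma$ be the centered Gaussian density on $\mathbb R^m$ with covariance $\sigma^2I$, and put

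$$\varrho(x)=\int\gamma\bigl(x-(c(y),0)\bigr)\,d\nu(y).$$

Next, we define four stages, each with its own time $s\in[0,1]$.

*Stage 1.* Let $\dot z=-\alpha M_a^\top\xi$ and $\dot\xi=\alpha M_az$, where $\alpha=(\arcsin r)/r$. For each nonzero row, the pair $((M_az)_{i,w}/r,\ \xi_{i,w})$ rotates through the angle $\arcsin r$. Thus, $\xi$ becomes $M_az+C_a\xi$, where $C_a$ is diagonal with entries $\sqrt{1-r^2}$ or $1$. The coordinates $z_{i,\emptyset}$ do not move.

*Stage 2.* Let $\dot z=\frac\pi2\xi$ and $\dot\xi=-\frac\pi2z$. The first two stages together apply a rotation $O_a$, and the $z$-part of $O_a(z,\xi)$ is $M_az+C_a\xi$.

*Stage 3.* Put $\bar x_s(y)=(1-s)O_a(c(y),0)+s(c(ya),0)$, and let

$$\varrho_s(x)=\int\gamma(x-\bar x_s)\,d\nu,\qquad \dot x=\frac1{\varrho_s(x)}\int(\bar x_1-\bar x_0)\,\gamma(x-\bar x_s)\,d\nu.\tag{10}$$

This is the conditional mean velocity also used in flow matching [20]. The field is bounded and smooth in $x$, and it is jointly continuous in $(x,s,a)$ together with its $x$-derivative. At every point, its $z$-part lies in the convex hull of $e_a(Y)$.

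*Stage 4.* Keep $z$ fixed, and let each coordinate of $\xi$ obey $\dot\xi_{i,w}=-(\eta/N)\Gamma(\xi_{i,w})/\Gamma'(\xi_{i,w})$. This multiplies $\Gamma(\xi_{i,w})$ by $e^{-\eta/N}$. Therefore, $\|\xi\|_\infty\le\delta$ at the end, whatever the initial value.

We obtain $G$ by running the stages in succession, with smooth time changes whose speeds vanish at the endpoints. The flow exists because the first two stages are linear, the third is bounded, and the fourth moves $\xi$ toward zero.

We now prove (a). The first two stages preserve volume, and $\varrho_0(O_ax)=\varrho(x)$. Differentiating (10) gives $\partial_s\varrho_s+\operatorname{div}(\varrho_s\dot x)=0$. Hence, if $\tilde x$ is the state after Stage 3, the first three stages have Jacobian determinant $\varrho(x)/\varrho_1(\tilde x)$. By (7),

$$\varrho_1(\tilde x)=\int\gamma\bigl(\tilde x-(c(ya),0)\bigr)\,d\nu(y)\le e^{Dh}\varrho(\tilde x).$$

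The density $\varrho$ is a function of $z$ times $\prod\Gamma'(\xi_{i,w})$. Thus, Stage 4 has Jacobian determinant $e^{-\eta}\varrho(\tilde x)/\varrho(F_a^1(x))$. Multiplying the determinants gives (a).

For (b), let $(z',\xi')=F_a^1(z,\xi)$. For some $\bar e$ in the convex hull of $e_a(Y)$, we have

$$z'-c(ya)=M_a(z-c(y))+C_a\xi+(\bar e-e_a(y)).$$

By (8) and (9), the $(i,w)$ coordinate has absolute value at most $\varepsilon+5\delta(L-\ell(w))+4\delta$ if $\ell(w)<L$, and at most $\varepsilon+2\delta$ if $\ell(w)=L$. Also, $\|\xi'\|_\infty\le\delta$. Every inequality defining $X_{ya}$ therefore holds with a margin of $\delta$.

For (c), let $\kappa=\cos(\pi s/2)+\sin(\pi s/2)$ in Stage 2, where $s$ is the time of that stage, and let $\kappa=1$ otherwise. In Stage 1, $z_{i,\emptyset}$ is within $6\varepsilon$ of $f_i(y)$ by (9). At the end of Stage 2, it is within $\varepsilon+5\delta L+3\delta$ of $f_i(ya)$. Afterwards, it moves by at most $\delta$, so it stays within $6\varepsilon$ of $f_i(ya)$. During Stage 2, $z_{i,\emptyset}/\kappa$ is a convex combination of its initial and final values. This proves Lemma 1. □

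**Proof of Theorem 1.** We show (ii) ⇒ (i), (i) ⇒ (ii), (ii) ⇒ (iii), and ¬(ii) ⇒ ¬(iii).

**Proof of (ii) ⇒ (i):** The set $\mathcal F^*$ is separable in the uniform norm, and (5) is 1-Lipschitz in $f$. It therefore suffices to fix $f_1,\dots,f_l\in\mathcal F^*$, $K$, and $\varepsilon$, and to construct a reservoir with errors at most $9\varepsilon$.

Choose $h\in(0,1]$ such that each $f_i$ changes by at most $\varepsilon$ over $d$-distance $6(c_A+K)h$. Put $\tau=h+h^2$, and apply Lemma 1 with $\eta=Dh^2/2$.

We add a clock $\dot\omega=(2\pi/\tau)(-\omega_2,\omega_1)$ on the annulus $1\le\|\omega\|\le2$. Let $\theta\in[0,\tau)$ be its phase, measured in time. For a small $\tau_0\in(0,\tau)$, put

$$G_0(x,\omega,a)=\begin{cases}\tau_0^{-1}G(x,\theta/\tau_0,a)&(\theta\le\tau_0),\\0&(\theta>\tau_0),\end{cases}\qquad s(\omega)=\min\{\theta/\tau_0,1\}.$$

Consider one period that starts at phase zero, with state $x\in X_y$ and input value $a$. While $G_0$ is active, a $K$-Lipschitz input differs from $a$ by at most $K\tau_0$. Rescale time by $\tau_0$, and apply Gronwall's inequality to the equation and its variational equation. As $\tau_0\to0$, the solution and its $x$-derivative converge to $F_a^{s(\omega)}(x)$ and its $x$-derivative. The convergence is uniform in all the data, because the limiting trajectories lie in one compact set.

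Fix a sufficiently small $\tau_0$. On compact sets, we can approximate $G_0$ and $\partial_xG_0$ by a polynomial field $G_1$ and its $x$-derivative. To do so, use a partition of unity in $(\omega,a)$ and apply the Weierstrass theorem to each factor. Since $D\tau=Dh+2\eta$, Lemma 1(a) and Gronwall's inequality give a polynomial $G_1$ with the following properties in every such period. The solution stays at maximum-norm distance less than $\delta$ from $F_a^{s(\omega)}(x)$, and its endpoint $x'$ satisfies

$$\int_0^\tau\operatorname{div}_xG_1\,dt\ge-D\tau+\log\varrho(x)-\log\varrho(x').\tag{11}$$

By Lemma 1(b), $x'\in X_{ya}$.

Our reservoir consists of the clock and the equations

$$\dot x=G_1(x,\omega,v),\qquad\dot\zeta=-\bigl(D+\operatorname{div}_xG_1(x,\omega,v)\bigr)\zeta\qquad(\zeta\in\mathbb R).\tag{12}$$

It is polynomial and has divergence $-D$. Fix $y_0\in Y$. The initial set is defined by $|\zeta|<1$, a small ball for $x$ inside $X_{y_0}$, and a small disk for $\omega$ just before phase zero. We make the ball and the disk so small that $x(t_0)\in X_{y_0}$ at the first time $t_0$ of phase zero.

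Put $t_k=t_0+k\tau$, $a_k=v(t_k)$, and $y_{k+1}=y_ka_k$. By induction, $x(t_k)\in X_{y_k}$, so $x$ is uniformly bounded. Summing (11) gives $\int_0^t\operatorname{div}_xG_1\ge-Dt-C$, where $C$ is independent of the trajectory. Hence, $|\zeta(t)|\le e^C$, and (12) is a reservoir in the sense of Definition 1.

It remains to compare $y_k$ with the true history $u_k$ at time $t_k$. Choose $\hat u_0\in\pi^{-1}(y_0)$ and put $\hat u_{k+1}=\hat u_ka_k$, so that $\pi(\hat u_k)=y_k$. Splitting a period into parts of lengths $h$ and $h^2$, we obtain from (1)

$$d(u_{k+1},\hat u_{k+1})\le e^{-h}d(u_k,\hat u_k)+(K+c_A)h^2.$$

Thus, $d(u_k,\hat u_k)\le e^{-kh}\operatorname{diam}\overline U+2(K+c_A)h$. For large $k$, the true history at any $t\in[t_k,t_{k+1}]$ is therefore within $6(c_A+K)h$ of both $\hat u_k$ and $\hat u_{k+1}$. By Lemma 1(c), the continuous readout $x_i/\kappa(s(\omega))$ has error at most $6\varepsilon+\delta+\varepsilon\le8\varepsilon$. A polynomial approximation of it has error at most $9\varepsilon$.

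**Proof of (i) ⇒ (ii):** Fix $a_0\in A$, $u_0\in U$, and a dense sequence $(f_i)$ in $\mathcal F^*$. Call a Lipschitz segment a *loop* if it starts and ends at $a_0$. Since $A$ is convex, every segment is an $L^1$ limit of loops of the same length.

Put $D_j=\Delta(\mathcal R_j)+1/j$. After passing to a subsequence, there are times $T_j$ and functions $p_{j,i}$ such that the $j$th reservoir satisfies

$$|f_i(u_0v)-p_{j,i}(\Phi_v(x_0))|\le1/j,\qquad J_v(x_0)\ge e^{-D_j|v|}\tag{13}$$

for $i\le j$, $x_0\in X_0$, and $v\in V_{K_j}$ with $|v|\ge T_j$. We use no regularity of $p_{j,i}$.

Let $W_j$ be the set of these segments that end at $a_0$. The set $R_j=\bigcup_{v\in W_j}\Phi_v(X_0)$ is nonempty, open, and bounded. In the manner of the Rota–Strang norm [21], define

$$\rho_j(x)=\sup\bigl\{e^{-D_j|v|}/J_v(x_0)\ \big|\ v\in W_j,\ x_0\in X_0,\ \Phi_v(x_0)=x\bigr\}\qquad(x\in R_j).$$

This function is lower semicontinuous, and it takes values in $(0,1]$ by (13). Let $\mu_j$ be the probability measure on $R_j$ with density proportional to $\rho_j$.

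For a loop $w\in V_{K_j}$, we have $W_jw\subset W_j$. Hence, $\Phi_w$ maps $R_j$ injectively into itself, and $\rho_j(x)\le e^{D_j|w|}J_w(x)\rho_j(\Phi_w(x))$. A change of variables gives

$$\int g\circ\Phi_w\,d\mu_j\le e^{D_j|w|}\int g\,d\mu_j\qquad(g\ge0\text{ Borel}).\tag{14}$$

Countably many of the open sets $\Phi_v(X_0)$, $v\in W_j$, cover $R_j$. Define the Borel map $\pi_j:R_j\to Y$ by $\pi_j(x)=\pi(u_0v)$, using the first of these sets that contains $x$. Let $w,w'\in V_{K_j}$ be loops and $i\le j$. By (13), both $f_i(\pi_j(x)ww')$ and $f_i(\pi_j(\Phi_w(x))w')$ are within $1/j$ of $p_{j,i}(\Phi_{ww'}(x))$. It follows that, for every loop $w$,

$$\sup_{x\in R_j}d_Y\bigl(\pi_j(x)w,\ \pi_j(\Phi_w(x))\bigr)\to0\qquad(j\to\infty).\tag{15}$$

Otherwise, compactness would give distinct $y,y'\in Y$ with $f_i(yw')=f_i(y'w')$ for all $i$ and all loops $w'$. By density and Proposition 1, this contradicts the definition of $Y$.

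Let $\nu$ be a weak limit point of the images of $\mu_j$ under $\pi_j$. Apply (14) to $g\circ\pi_j$ with $g\in C(Y)$, $g\ge0$, and use (15). This gives (7) for loops, and Proposition 1 extends it to all segments.

**Proof of (ii) ⇒ (iii):** This part and the next use the transfer operator technique of thermodynamic formalism [22]. Take a source with a finite set $S$ of values of length $h$. Let $g_s$ $(s\in S)$ be positive continuous functions on $Y$ with sum $1$. Define $\mathcal Lq=\sum_s(g_sq)\circ\psi_s$. By (7), $\int\mathcal Lq\,d\nu\le e^{Dh}\int q\,d\nu$ for $q\ge0$. Thus, for each $L$, some $y\in Y$ satisfies

$$\mathcal L^L1(y)=\sum_{s_1,\dots,s_L}\ \prod_{k=1}^Lg_{s_k}(ys_1\cdots s_k)\le e^{DhL}.$$

Jensen's inequality gives

$$H(v_1,\dots,v_L)+\sum_{k=1}^L\mathbb E\log g_{v_k}(yv_1\cdots v_k)\le DhL.$$

By Proposition 1 and stationarity, the $k$th expectation tends to $\mathbb E\log g_{v_0}(y_0)$ uniformly in $y$. Dividing by $L$ and taking the limit, we obtain $\overline H+\mathbb E\log g_{v_0}(y_0)\le Dh$.

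For $0<\beta<1$, approximate the functions $(1-\beta)\mathbb P(v_0=s\mid y_0)+\beta/|S|$ in probability by continuous $g_s\ge\beta/|S|$ with sum $1$. Letting $\beta\to0$ then gives $\overline H-H(v_0\mid y_0)\le Dh$.

**Proof of ¬(ii) ⇒ ¬(iii):** We first claim that, for some $h>0$ and some finite set $S$ of segments of length $h$, no probability measure satisfies (7) for all $v\in S$. Suppose otherwise. By compactness, the set of probability measures that satisfy (7) for all segments of length $2^{-j}$ is nonempty and compact. These sets decrease with $j$ because (7) is preserved by concatenation. A measure in their intersection satisfies (7) for all dyadic lengths, and hence for all lengths by Proposition 1. This contradicts ¬(ii).

Fix such $h$ and $S$, and consider the convex cone

$$\Bigl\{\sum_{s\in S}\bigl(q_s\circ\psi_s-e^{Dh}q_s\bigr)\ \Big|\ q_s\in C(Y),\ q_s\ge0\Bigr\}.$$

It contains a strictly positive function. Otherwise, the Hahn–Banach theorem would separate it from the open cone of strictly positive functions. The separating functional would be, after normalization, a probability measure satisfying (7) on $S$. Adding a small constant to each $q_s$, we obtain positive functions $q_s$ and a number $D'>D$ such that

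$$\sum_sq_s(ys)\ge e^{D'h}Q(y),\qquad Q=\sum_sq_s.\tag{16}$$

Define a Markov chain on $Y$ that chooses $s\in S$ with probability $P(s\mid y)=q_s(ys)/\sum_{s'}q_{s'}(ys')$ and then moves from $y$ to $ys$. It is a Feller chain on a compact space, so it has a stationary two-sided version $(y_k,v_k)$ with $y_k=y_{k-1}v_k$. Proposition 1 gives $y_k=\pi(\cdots v_{k-1}v_k)$. Thus, $(v_k)$ is a source, and the law of $v_1$ given its past is $P(\cdot\mid y_0)$. From (16) and stationarity,

$$\overline H=-\mathbb E\log P(v_1\mid y_0)\ge D'h-\mathbb E\log\frac{q_{v_1}(y_1)}{Q(y_1)}\ge D'h+H(v_1\mid y_1).$$

The last step is Gibbs' inequality for the probability vector $(q_s/Q)_{s\in S}$. Therefore, $\operatorname{Cap}(\mathcal F^*)\ge D'>D$. This completes the proof of Theorem 1. □

## 4. Capacity of Smooth and Linear Targets

Exact minimal realizations of a sufficiently regular system are isomorphic [23]. An approximating reservoir, however, can have much larger dimension and unrelated derivatives. The next theorem shows that it still cannot save dissipation.

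**Theorem 2.** *Let $\dot y=\phi^*(y,v)$ be a $C^\infty$ system on $\mathbb R^q$, with transition maps $\Phi_v^*$ and Jacobian determinants $J_v^*$. Let $o:\mathbb R^q\to\mathbb R$ be continuous. Assume the following:*

- *Echo states: there is a continuous map $\pi^*:\overline U\to\mathbb R^q$ with $\pi^*(uv)=\Phi_v^*(\pi^*(u))$. Put $Y^*=\pi^*(\overline U)$.*
- *Observability: the functions $o\circ\Phi_v^*$ $(v\in V)$ separate the points of $Y^*$.*
- *Accessibility: the Lie algebra generated by the fields $\phi^*(\cdot,a)$, $a\in A$, has rank $q$ at some $\bar y\in Y^*$.*

*Then*

$$\operatorname{Cap}(o\circ\pi^*)=\Delta^*:=\limsup_{t\to\infty}\ \sup_{y\in Y^*,\,|v|=t}\Bigl(-\frac1t\log J_v^*(y)\Bigr).\tag{17}$$

**Proof of Theorem 2.** By observability and compactness, we identify $Y$ with $Y^*$ and $\psi_v$ with $\Phi_v^*$.

Krener's theorem [24] gives the following consequence of accessibility. There are $a_1,\dots,a_q\in A$ such that, if $v_\beta$ applies these values for the times $\beta_1,\dots,\beta_q$, then $\beta\mapsto\Phi^*_{v_\beta}(\bar y)$ has rank $q$ at some $\bar\beta\in(0,\infty)^q$. By the implicit function theorem, there are a small closed ball $P$ about $\bar\beta$, an open neighborhood $\Omega$ of $\bar y$, and an open ball $B$ such that

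$$B\subset\{\Phi^*_{v_\beta}(y)\mid\beta\in P\}\qquad(y\in\Omega).\tag{18}$$

In particular, $B\subset Y$. The sets $\Phi_v^*(B)\subset Y$ have bounded volume, so $\Delta^*\ge0$. For every $K$, the reservoir $(\phi^*,B,K)$ has dissipation at most $\Delta^*$. Its error is zero by Proposition 1 and the Weierstrass theorem. Theorem 1 now gives $\operatorname{Cap}(o\circ\pi^*)\le\Delta^*$.

Conversely, let $D>\operatorname{Cap}(o\circ\pi^*)$, and let $\nu$ satisfy (7). Below, $c_1,\dots,c_4$ are positive constants. Choose $u\in U$ with $\pi^*(u)\in\Omega$. By Proposition 1, a sufficiently long final part $w$ of $u$ satisfies $\psi_w(Y)\subset\Omega$. The maps $\beta\mapsto ywv_\beta$ are uniformly Lipschitz on $P$, and each covers $B$ by (18). Thus, for every Borel set $S\subset B$ and every $y\in Y$,

$$\operatorname{vol}S\le c_1\operatorname{vol}\{\beta\in P\mid ywv_\beta\in S\}.$$

Integrating in $y$ and applying Fubini's theorem and (7), we obtain

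$$\operatorname{vol}S\le c_2\,\nu(S)\qquad(S\subset B).\tag{19}$$

Now fix $y\in B$ and $v\in V$. For each $y'\in B$, there is $\beta\in P$ such that $v'=vwv_\beta$ takes $y$ to $y'$. We have $J^*_{v'}(y)\le c_3J_v^*(y)$, and $|v'|-|v|$ is bounded. If $S$ lies in a sufficiently small neighborhood of $y'$, then $B\cap\psi_{v'}^{-1}(S)$ has volume at least $\operatorname{vol}S/(2c_3J_v^*(y))$. By (7) and (19),

$$\nu(S)\ge c_4e^{-D|v|}\operatorname{vol}S/J_v^*(y).$$

Partitioning $B$ into countably many such sets gives $J_v^*(y)\ge c_4e^{-D|v|}\operatorname{vol}B$.

By Proposition 1, trajectories in $Y$ under a common input approach each other uniformly. Their time averages of the divergence therefore differ by $o(1)$, uniformly. Hence, $\Delta^*\le D$, which proves Theorem 2. □

**Corollary 1.** *If a sequence of reservoirs is universal in the set of all targets, then its dissipation tends to infinity.*

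**Proof of Corollary 1.** Choose $b\in\mathbb R^n$ such that $b^\top a$ is not constant on $A$. By Theorem 2, the target defined by $\dot y=-\lambda y+b^\top v$ and $o(y)=y$ has capacity $\lambda$ for each $\lambda>0$. By Theorem 1, no subsequence can have bounded dissipation. □

For example, consider the network $\dot x_i=-\gamma_ix_i+\sum_{j\ne i}W_{ij}\tanh x_j+b_i^\top v$ with $\gamma_i>0$. Its dissipation is $\sum_i\gamma_i$ for every $W$. Networks with $\sum_i\gamma_i\le D$ therefore cannot form a sequence that is universal even for one low-pass filter of rate $\lambda>D$. Neither adding neurons nor increasing $W$ into the chaotic regime removes this barrier.

Finite capacity does not imply finite dimension, as the next theorem will show. We write $H^2$ for the Hardy space of the right half-plane, i.e., the Laplace transforms of complex functions in $L^2(0,\infty)$.

**Theorem 3.** *Let $A=[-1,1]$. Let $k\in L^1(0,\infty)$ be real and nonzero, with $\int_0^\infty(1+t)k(t)^2dt<\infty$. Put $f_k(u)=\int_0^\infty k(t)u(-t)\,dt$, and let $E$ be the real linear span of the translates $k(r+\cdot)$, $r\ge0$. Then*

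$$\operatorname{Cap}(f_k)=\sup_{g\in E\setminus\{0\}}\frac{\|g\|_\infty^2}{2\|g\|_2^2}.\tag{20}$$

*This number is finite if and only if the Laplace transform of $E^\perp$ is $\Theta H^2$, where*

$$\Theta(s)=\prod_j\frac{s-\lambda_j}{s+\bar\lambda_j}\,\exp\Bigl(-\int_{\mathbb R}\frac{d\mu(\omega)}{s-i\omega}\Bigr),\qquad D_\Theta:=\sum_j\operatorname{Re}\lambda_j+\frac{\mu(\mathbb R)}2<\infty,\tag{21}$$

*$\operatorname{Re}\lambda_j>0$, and $\mu$ is a nonnegative singular measure. In that case, $\operatorname{Cap}(f_k)=D_\Theta$.*

The relation between the supremum in (20) and $D_\Theta$ is essentially the theorem of Ahern and Clark [25] on boundary evaluation. What we add is its identification with the least dissipation of nonlinear reservoirs.

**Proof of Theorem 3.** Let $D_k$ be the supremum in (20). The canonical state of $u$ is its free response $y(r)=\int_0^\infty k(r+t)u(-t)\,dt$. We thus regard $Y$ as a compact subset of $\mathcal H=L^2((0,\infty),e^{-r}dr)$ that contains $0$. The transition maps extend continuously to $\mathcal H$ by

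$$(\psi_vy)(r)=y(r+|v|)+\int_0^{|v|}k(r+t)\,v(|v|-t)\,dt.\tag{22}$$

First, we prove $D_k\le\operatorname{Cap}(f_k)$. Suppose that $D=\operatorname{Cap}(f_k)$ is finite, and fix $g\in E\setminus\{0\}$ and $h>0$. Let $u$ take independent uniform values $\pm1$ on intervals of length $h/N$. Its blocks of length $h$ form an independent source. Put

$$Z_N=\sqrt{N/h}\int_0^hg(t)u(-t)\,dt,\qquad Z_N'=\sqrt{N/h}\int_h^\infty g(t)u(-t)\,dt.$$

Since $Z_N$ is a function of $v_0$ and $Z_N+Z_N'$ is a function of $y_0$, we have $I(Z_N;Z_N+Z_N')\le Dh$.

The coefficients of the random signs tend to zero uniformly. Their squares sum in the limit to $\int_0^hg^2$ and $\int_h^\infty g^2$, respectively. Thus, $(Z_N,Z_N')$ converges in law to independent Gaussian variables with these variances. Mutual information is lower semicontinuous under convergence in law [26], so

$$\frac12\log\frac{\|g\|_2^2}{\int_h^\infty g^2}\le Dh,\qquad\text{and hence}\qquad\int_0^hg^2\le2Dh\|g\|_2^2.$$

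Apply this to all translates of $g$ and let $h\to0$. The Lebesgue differentiation theorem gives $\|g\|_\infty^2\le2D\|g\|_2^2$, as required.

Second, we show that $D_k<\infty$ implies (21) with $D_\Theta\le D_k$. The inequality $\|g\|_\infty^2\le2D_k\|g\|_2^2$ extends to the closed complex span $\mathcal E$ of $E$ in $L^2$. Hence, $E^\perp$ is nonzero, and it is invariant under right translations. By the Beurling–Lax theorem [27], its Laplace transform is $\Theta H^2$ for an inner function $\Theta$. The orthogonal projection $P$ onto $\mathcal E$ and the functions $e_s(t)=e^{-st}$ then satisfy

$$\langle Pe_s,e_{s'}\rangle=\frac{1-\overline{\Theta(s)}\Theta(s')}{s+s'}\qquad(s,s'>0).\tag{23}$$

Since $|\langle g,e_s\rangle|\le\|g\|_\infty/s$, we have $\|Pe_s\|_2^2\le2D_k/s^2$. Therefore, $1-|\Theta(s)|^2\le4D_k/s$ for $s>0$.

The canonical factorization of inner functions [27] gives unique data $T\ge0$, $(\lambda_j)$, and $\mu$ with

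$$-\log|\Theta(s)|=T\operatorname{Re}s+\sum_j\log\Bigl|\frac{s+\bar\lambda_j}{s-\lambda_j}\Bigr|+\int\frac{\operatorname{Re}s}{|s-i\omega|^2}\,d\mu(\omega).$$

Multiply by $s$ and let $s\to+\infty$. Fatou's lemma gives $T=0$ and $2\sum_j\operatorname{Re}\lambda_j+\mu(\mathbb R)\le2D_k$. Thus, (21) holds up to an irrelevant constant factor, and $D_\Theta\le D_k$.

Third, we assume (21) and prove $\operatorname{Cap}(f_k)\le D_\Theta$ by constructing a measure that satisfies (7). Since $k$ is real, the zeros and the measure in (21) are symmetric about the real axis. Preserving this symmetry, truncate the product and approximate $\mu$ by finitely supported measures of no greater mass. Replace an atom of mass $c$ at $\omega$ by a zero of large multiplicity $N$ at $i\omega+c/(2N)$. This gives finite products $\Theta_l\to\Theta$ pointwise, with $D_{\Theta_l}\le D_\Theta$.

By (23), the corresponding projections $P_l$ converge weakly to $P$. Since they and their limit are orthogonal projections, they converge strongly. Hence, the real functions $k_l=P_lk$ converge to $k$ in $L^2$.

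The range of $P_l$ is spanned by the functions $t^je^{-\bar\lambda t}$, where $\lambda$ is a zero of $\Theta_l$ and $j$ is less than its multiplicity. Let $\varphi(t)$ be the column vector of a real orthonormal basis of this range. Then $\varphi(t)=e^{Mt}b$ and $k_l=c^\top\varphi$ for some $M$, $b$, and $c$, and

$$\operatorname{tr}M=-D_{\Theta_l},\qquad M+M^\top=\int_0^\infty(\varphi\varphi^\top)'\,dt=-bb^\top.$$

The system $\dot x=Mx+bv$ realizes $f_{k_l}$, with free response $c^\top e^{Mr}x$. Along its solutions,

$$\frac d{dt}\|x\|^2=-(b^\top x)^2+2v\,b^\top x\le1.$$

A change of variables therefore shows that the Gaussian measure with covariance $\sigma^2I$ satisfies the analogue of (7) for this system, with the rate $D'=D_\Theta+1/(2\sigma^2)$.

This Gaussian measure is the law of $\sigma\int\varphi\,dW$, where $W$ is a Brownian motion. The corresponding free response is $\sigma\int k_l(r+t)\,dW(t)$. It converges in mean square in $\mathcal H$ to

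$$Z(r)=\sigma\int_0^\infty k(r+t)\,dW(t).$$

The integral in (22), formed with $k_l$, also converges in $\mathcal H$. Hence, the law of $Z$ satisfies (7) with rate $D'$ for bounded continuous $g\ge0$ on $\mathcal H$, and so for all Borel $g\ge0$.

It remains to move this measure onto $Y$. Since $\mathbb E\|Z\|_2^2=\sigma^2\int tk(t)^2dt<\infty$, the variable $Z$ is a centered Gaussian element of $L^2(0,\infty)$. Its law therefore gives positive mass to every ball about zero, and hence to

$$Y_\varepsilon=\{y+z\mid y\in Y,\ \|z\|_2\le\varepsilon\}.$$

This set is closed in $\mathcal H$, and $\psi_v(Y_\varepsilon)\subset Y_\varepsilon$ by (22). The normalized restriction of the law to $Y_\varepsilon$ thus satisfies the same inequality. Because $Y$ is compact, these restrictions have a weak limit point carried by $Y$ as $\varepsilon\to0$. The limit satisfies (7) with rate $D'$.

Theorem 1 gives $\operatorname{Cap}(f_k)\le D'$, and we let $\sigma\to\infty$. If any of the three quantities is finite, the three steps give $D_\Theta\le D_k\le\operatorname{Cap}(f_k)\le D_\Theta$. This proves Theorem 3. □

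We give three applications of Theorem 3.

- **Rational filters.** If the transfer function has the poles $-\lambda_1,\dots,-\lambda_q$, then $\Theta$ is a finite product and the capacity is $\sum_j\operatorname{Re}\lambda_j$.
- **Infinitely many modes.** Let $k(t)=\sum_{j\ge1}2^{-j}\exp(-t/j^\alpha)$ with $\alpha>0$. The derivatives of $k$ belong to $\mathcal E$ and, after normalization, converge to the fastest mode. Subtracting it and repeating shows that $\mathcal E$ is the closed span of all the modes. The capacity is therefore $\sum_jj^{-\alpha}$. It equals $\pi^2/6$ for $\alpha=2$ and is infinite for $\alpha=1$.
- **Moving averages and power laws.** If $k$ has bounded support, it has nonzero translates supported in arbitrarily short intervals, so (20) is infinite. If $k(t)=(1+t)^{-\alpha}$ with $\alpha>1$, its $j$th derivative belongs to $\mathcal E$ and gives the ratio $\alpha+j-1/2$ in (20). The capacity is again infinite.

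## 5. Conclusions

For universality in the sense of Definition 1, the infimum of the required dissipation is the Shannon capacity of the targets. Equivalently, it is the least rate at which inputs must compress a probability measure on the canonical state space. This determines exactly which sets of targets can be approached under a bound on dissipation. It also gives one answer to the question about chaos raised in [4]: approaching universality requires unbounded volume contraction, whether or not the reservoirs are chaotic.

Our results do not give the optimal error for a fixed speed limit. The reservoirs that attain the capacity are large and contain a clock. Their outputs forget the initial state up to the approximation error, but we do not prove that their internal states do. Whether contracting reservoirs can attain the capacity of every target remains open.
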